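\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bt}{\bm{t}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}

\title{\bf Robust Q-learning:\\ a short proof of asymptotic normality}
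\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Q-learning estimates a two-stage treatment rule by two regressions of residuals on residuals, with nuisance functions fitted by data-adaptive methods. Ertefaie, McKay, Oslin and Strawderman showed that both sets of coefficients are asymptotically normal. We give a short, self-contained proof. Expressing the change in the non-smooth pseudo-outcome through a secant slope turns the normal equations into an exact triangular linear system for the estimation errors. One inequality then controls the score at either stage, and the coefficient matrices need only be consistent. The argument extends to cross-fitting and to second stage ties. We also correct a misprint in the original statement, and we make explicit and relax a variance bound that its proof uses.
\end{abstract}

\section{Introduction}

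When patients are treated in stages, the choice made at each stage can be adapted to what has been observed so far \citep{Murphy03}. Q-learning estimates such a strategy backwards in time. A regression for the last stage predicts how much each patient would gain from the best final treatment, and the outcome adjusted by this gain becomes the response for the preceding stage. \citet{EMOS21} combined this recursion with the centering device of \citet{Robinson88}, so that only the treatment contrasts are given linear working models. Their main result, Theorem 1, states that the coefficients at both stages are root-$n$ consistent and asymptotically normal. The working models may be wrong, and the nuisance functions may be estimated at nonparametric rates.

The original proof rests on five lemmas. At each stage it passes from the estimator to its target through two sample-dependent projections, and comparing these uses an $o_p(n^{-1/2})$ bound on a difference of inverse Gram matrices. The second stage error is then expanded into six terms. The first stage error is expanded into seven, two of which are split again into three and four to deal with the estimated treatment rule.

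Several related problems have been studied. \citet{Cherno18} treat a single partially linear regression with learned nuisance functions, and \citet{NR18} treat partially linear projections. \citet{LS20} obtain a triangular system for several stages, in a linear structural model with bounded variables and a target policy fixed in advance, so that no maximum has to be estimated. \citet{CAS23} allow an optimal policy, but change the estimator by smoothing the maximum and impose a density bound near zero treatment effect. \citet{Laber14} analyze the unsmoothed maximum, including ties, for parametric Q-learning. \citet{Jones22} develop post-selection inference for robust Q-learning, working with oracle and cross-fitted versions of the normal equations.

In this paper we prove the theorem from two exact equations and one lemma. The first observation is that both regressions can be centered directly at their population coefficients. The resulting residual has mean zero given the history even under a wrong working model, as \citet{Jones22} also note. This is all that the usual sample-splitting calculation \citep{Schick86,Cherno18} requires, so one calculation serves both stages. The second observation is that the estimated maximum can be placed in a coefficient matrix, where it leaves no remainder to be bounded at the root-$n$ scale. The identity that does this is elementary and known. It is a form of the identity used by \citet{Knight98} for $L_1$ regression, and it is the two-action case of the stochastic-policy representation that \citet{Lee26} uses for iterative Q-learning. Our contribution is the proof obtained by combining these ingredients. It consists of the algebra in Section \ref{sec:linear} and about a page of estimates in the supplement, and it needs no limit theory beyond the law of large numbers, the central limit theorem and Slutsky's lemma.

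\section{Notation and Formulation}

We observe $N$ independent copies of $(\bm{X}_1,A_1,\bm{X}_2,A_2,Y)\sim P_0$, where $\bm{X}_j$ is a covariate vector, $A_j\in\{0,1\}$ is a treatment, and $Y$ is an integrable outcome. The histories at the two decisions are $\bW^0=\bm{X}_1$ and $\bS^0=(\bm{X}_1^\top,A_1,\bm{X}_2^\top)^\top$. The working models use feature vectors $\bW$ and $\bS$ that are fixed functions of $\bW^0$ and $\bS^0$, respectively. Write $x_+=\max(x,0)$ and $\bm{x}^{\otimes2}=\bm{x}\bm{x}^\top$, and let $|\cdot|$ be the Euclidean norm, taken entrywise for matrices.

Each stage has a history, a feature vector and a response:
\[
(\bH_2,\bZ_2,T_2)=(\bS^0,\bS,Y),\qquad (\bH_1,\bZ_1,T_1)=(\bW^0,\bW,\tilde Y),
\]
where $\tilde Y$ is given in \eqref{eq:pseudo} below. First for $j=2$ and then for $j=1$, put $\mu_{jA}=\E(A_j\mid\bH_j)$, $\mu_{jY}=\E(T_j\mid\bH_j)$ and
\begin{gather*}
\bU_j=(A_j-\mu_{jA})\bZ_j,\qquad
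\bV_j=\E(\bU_j^{\otimes2})=\E\{\var(A_j\mid\bH_j)\bZ_j^{\otimes2}\},\\
\bbeta_j^*=\bV_j^{-1}\E\{\bU_j(T_j-\mu_{jY})\},\qquad
e_j=T_j-\mu_{jY}-\bU_j^\top\bbeta_j^*,\qquad
\bJ_j=\bU_je_j.
\end{gather*}
The assumptions of Section \ref{sec:theory} make $\bV_j$ invertible. The first stage response is the pseudo-outcome
\begin{equation}\label{eq:pseudo}
\tilde Y=Y+B_+-A_2B,\qquad B=\bS^\top\bbeta_2^*.
\end{equation}
Let $\Delta_j=\E(T_j\mid\bH_j,A_j=1)-\E(T_j\mid\bH_j,A_j=0)$ be the blip function. Then $\bZ_j^\top\bbeta_j^*$ is the linear projection of $\Delta_j$ with weight $\var(A_j\mid\bH_j)$, so these are the targets of \citet{EMOS21}. Whether or not $\Delta_j$ is linear, the definitions give
\begin{equation}\label{eq:centered}
\E(\bU_j\mid\bH_j)=\bm{0},\qquad \E(e_j\mid\bH_j)=0,\qquad \E(\bJ_j)=\bm{0}.
\end{equation}

The sample is split at random into two parts. The training part, denoted by $\cD$, yields estimates $\hat\mu_{jA}$ and $\hat\mu_{jY}$, whose errors are
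\[
a_j=\hat\mu_{jA}-\mu_{jA},\qquad b_j=\hat\mu_{jY}-\mu_{jY}.
\]
Given $\cD$, these are fixed functions of $\bH_j$. The other part has $n\to\infty$ subjects, and $\Pn$ denotes the average over them. We write $\|h\|=(\int|h|^2\,dP_0)^{1/2}$, with $\cD$ held fixed in the integral. Finally, define
\[
\hat{\bU}_j=(A_j-\hat\mu_{jA})\bZ_j,\qquad
\hat e_j=T_j-\hat\mu_{jY}-\hat{\bU}_j^\top\bbeta_j^*,\qquad
\hat{\bV}_{jn}=\Pn\hat{\bU}_j^{\otimes2}.
\]
Note that $\hat e_j$ contains the true $T_j$ and $\bbeta_j^*$. Only the nuisance functions in it are estimated.

\section{An Exact Linear Formulation of Robust Q-learning}\label{sec:linear}

\subsection{Normal equations for the Stage 2 decision function}

The second stage estimator is
\begin{equation}\label{eq:b2}
\hat{\bbeta}_{2n}=\argmin_{\bbeta}\ \Pn\bigl(Y-\hat\mu_{2Y}-\hat{\bU}_2^\top\bbeta\bigr)^2.
\end{equation}
Its residual is $\hat e_2-\hat{\bU}_2^\top(\hat{\bbeta}_{2n}-\bbeta_2^*)$, so its normal equations read
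\begin{equation}\label{eq:lin2}
\hat{\bV}_{2n}(\hat{\bbeta}_{2n}-\bbeta_2^*)=\Pn(\hat{\bU}_2\hat e_2).
\end{equation}

\subsection{Normal equations for the Stage 1 decision function}

With $\hat B=\bS^\top\hat{\bbeta}_{2n}$ and $\hat{\tilde Y}=Y+\hat B_+-A_2\hat B$, the first stage estimator is
\begin{equation}\label{eq:b1}
\hat{\bbeta}_{1n}=\argmin_{\bbeta}\ \Pn\bigl(\hat{\tilde Y}-\hat\mu_{1Y}-\hat{\bU}_1^\top\bbeta\bigr)^2.
\end{equation}
Let $D=I(B>0)$ be the target second stage rule, and let
\[
\hat D=\int_0^1 I\{B+u(\hat B-B)>0\}\,du
\]
be the average slope of $x\mapsto x_+$ between $B$ and $\hat B$. Then
\begin{equation}\label{eq:secant}
\hat B_+-B_+=\hat D\,(\hat B-B),\qquad 0\le\hat D\le1,\qquad
\hat D=D\ \text{ if }\ |B|>|\hat B-B|.
\end{equation}
In particular, $\hat{\tilde Y}-\tilde Y=(\hat D-A_2)\bS^\top(\hat{\bbeta}_{2n}-\bbeta_2^*)$. The residual in \eqref{eq:b1} is $\hat e_1+(\hat{\tilde Y}-\tilde Y)-\hat{\bU}_1^\top(\hat{\bbeta}_{1n}-\bbeta_1^*)$, so the normal equations read
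\begin{equation}\label{eq:lin1}
\hat{\bV}_{1n}(\hat{\bbeta}_{1n}-\bbeta_1^*)=\Pn(\hat{\bU}_1\hat e_1)+\hat{\bK}_n(\hat{\bbeta}_{2n}-\bbeta_2^*),
\end{equation}
where $\hat{\bK}_n=\Pn\{(\hat D-A_2)\hat{\bU}_1\bS^\top\}$.

\medskip
{\sc Remark:} Equations \eqref{eq:lin2} and \eqref{eq:lin1} hold exactly in every sample. The matrix $\hat{\bK}_n$ depends on $\hat{\bbeta}_{2n}$, but it multiplies a vector of order $n^{-1/2}$, so only its limit in probability matters. $\Box$

\section{Robust Q-learning: asymptotic theory}\label{sec:theory}

\subsection{Theoretical results}

The following conditions are imposed for $j=1,2$.

\begin{assumption}\label{as:bounded}
The variables $\bH_j$ and $\Delta_j$ are bounded, and $|\bZ_j|\le C$ for a constant $C$.
\end{assumption}

\begin{assumption}\label{as:a}
$\|a_j\|^2=o_p(n^{-1/2})$.
\end{assumption}

\begin{assumption}\label{as:b}
$\|b_j\|^2=o_p(1)$.
\end{assumption}

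\begin{assumption}\label{as:ab}
$\|a_j\|\,\|b_j\|=o_p(n^{-1/2})$.
\end{assumption}

\begin{assumption}\label{as:pd}
For all large $n$, both $\Pn\bU_j^{\otimes2}$ and $\hat{\bV}_{jn}$ are positive definite.
\end{assumption}

\begin{assumption}\label{as:ties}
$P(\bS^\top\bbeta_2^*=0)=0$.
\end{assumption}

\begin{assumption}\label{as:var}
With $v_j=\E(e_j^2\mid\bH_j)$, either (i) $v_j$ is bounded, or (ii) $\E(v_j)<\infty$ and $0\le\hat\mu_{jA}\le1$.
\end{assumption}

Assumptions \ref{as:bounded}--\ref{as:ties} are those listed by \citet{EMOS21}. Assumption \ref{as:pd} makes $\bV_j$ invertible, because a null vector of $\bV_j$ is almost surely orthogonal to $\bU_j$ and hence is a null vector of $\Pn\bU_j^{\otimes2}$.

Assumption \ref{as:var} is not on their list, but their proof uses alternative (i). Their Lemma 4 requires a bounded conditional variance, and they apply it to the errors $\epsilon_j=T_j-\E(T_j\mid\bH_j,A_j)$ at both stages. That bound implies (i) under Assumption \ref{as:bounded}, since
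\[
v_j=\E(\epsilon_j^2\mid\bH_j)+\var(A_j\mid\bH_j)(\Delta_j-\bZ_j^\top\bbeta_j^*)^2.
\]
Alternative (ii) extends the result to every square integrable $Y$, provided that the fitted propensities are probabilities. Some such condition is needed: Section \ref{sec:examples} shows that the theorem is false under Assumptions \ref{as:bounded}--\ref{as:ties} alone.

\begin{theorem}[\citealp{EMOS21}]\label{thm:main}
Under Assumptions \ref{as:bounded}--\ref{as:var}, the estimators \eqref{eq:b2} and \eqref{eq:b1} satisfy the following.
\begin{itemize}
\item[(a)] $\sqrt n(\hat{\bbeta}_{2n}-\bbeta_2^*)\dto N(\bm{0},\bV_2^{-1}\bQ_2\bV_2^{-1})$, where $\bQ_2=\E(\bJ_2^{\otimes2})$.
\item[(b)] $\sqrt n(\hat{\bbeta}_{1n}-\bbeta_1^*)\dto N(\bm{0},\bV_1^{-1}\bQ_1\bV_1^{-1})$, where
\[
\bQ_1=\E\{(\bJ_1+\bK\bV_2^{-1}\bJ_2)^{\otimes2}\},\qquad
\bK=\E\{(D-A_2)\bU_1\bS^\top\}.
\]
\end{itemize}
\end{theorem}

In the arXiv version of \citet{EMOS21}, the formula for $\bJ_1$ has $\tilde Y-\mu_{1A}$ where ours has $\tilde Y-\mu_{1Y}$. This is a misprint, as Section \ref{sec:examples} confirms. The conclusions are otherwise identical.

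The same proof shows what happens when ties have positive probability. The extra term in the limit below is the analogue of the non-regular term studied by \citet{Laber14}, and the last assertion is Corollary 1 of \citet{EMOS21}.

\begin{cor}\label{cor:ties}
Let Assumptions \ref{as:bounded}--\ref{as:pd} and \ref{as:var} hold. Let $(\bG_1,\bG_2)$ be centered Gaussian with the covariance of $(\bJ_1,\bJ_2)$, and put $\bL(\bt)=\E\{\bU_1I(B=0)(\bS^\top\bt)_+\}$. Then part (a) holds, and
\[
\sqrt n(\hat{\bbeta}_{1n}-\bbeta_1^*)\dto
\bV_1^{-1}\bigl\{\bG_1+\bK\bV_2^{-1}\bG_2+\bL(\bV_2^{-1}\bG_2)\bigr\}.
\]
In particular, part (b) holds if $\E(A_1-\mu_{1A}\mid\bW,\bS)=0$.
\end{cor}

\subsection{Generalization to cross-fitting}

Divide the sample at random into a fixed number $M$ of folds of size $n=N/M$. Evaluate each subject with the nuisance functions fitted outside that subject's fold, and compute \eqref{eq:b2} and \eqref{eq:b1} by averaging over all $N$ subjects. If the assumptions hold for every fold, then Theorem \ref{thm:main} and Corollary \ref{cor:ties} hold with $\sqrt N$ in place of $\sqrt n$.

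Indeed, \eqref{eq:lin2} and \eqref{eq:lin1} are algebraic identities and remain valid for the full-sample average. The conclusions of Lemma \ref{lem:stage} below hold in each fold, and hence for the average over the $M$ folds. That lemma is the only place where independence from the training data is used, so the remaining arguments apply unchanged.

\section{Discussion}

The proof is short because the only approximation made at the root-$n$ scale is the replacement of $\Pn(\hat{\bU}_j\hat e_j)$ by $\Pn\bJ_j$. This step involves neither the estimated coefficients nor the estimated rule. Centering at $\bbeta_j^*$ removes the four intermediate projections of the original proof, and with them the need for a rate on the inverse Gram matrices. The secant slope collects every effect of $\hat{\bbeta}_{2n}$ on the first stage into one term. The error in its matrix is bounded sample by sample, so the use of the same subjects at both stages causes no difficulty.

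As in the original theorem, the limits are taken at a fixed law $P_0$. They give no uniform guarantee near laws with ties, where the concerns raised by \citet{Laber14} continue to apply.

\begin{thebibliography}{99}

\bibitem[Chen et al.(2023)]{CAS23}
Chen, Q., Austern, M. \& Syrgkanis, V. (2023). Inference on optimal dynamic policies via softmax approximation. arXiv:2303.04416.

\bibitem[Chernozhukov et al.(2018)]{Cherno18}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} {\bf 21}, C1--C68.

\bibitem[Ertefaie et al.(2021)]{EMOS21}
Ertefaie, A., McKay, J. R., Oslin, D. \& Strawderman, R. L. (2021). Robust Q-learning. \emph{Journal of the American Statistical Association} {\bf 116}, 368--381. Statements and proofs are cited from arXiv:2003.12427 (March 2020).

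\bibitem[Jones et al.(2022)]{Jones22}
Jones, J., Ertefaie, A., McKay, J. R., Oslin, D. W. \& Strawderman, R. L. (2022). Valid post-selection inference in robust Q-learning. arXiv:2208.03233.

\bibitem[Knight(1998)]{Knight98}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} {\bf 26}, 755--770.

\bibitem[Laber et al.(2014)]{Laber14}
Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. \& Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. \emph{Electronic Journal of Statistics} {\bf 8}, 1225--1272.

\bibitem[Lee(2026)]{Lee26}
Lee, D. (2026). Switching theory for Q-learning. arXiv:2604.19569.

\bibitem[Lewis \& Syrgkanis(2020)]{LS20}
Lewis, G. \& Syrgkanis, V. (2020). Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.

\bibitem[Murphy(2003)]{Murphy03}
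Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B} {\bf 65}, 331--355.

\bibitem[Newey \& Robins(2018)]{NR18}
Newey, W. K. \& Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Robinson(1988)]{Robinson88}
Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} {\bf 56}, 931--954.

\bibitem[Schick(1986)]{Schick86}
Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} {\bf 14}, 1139--1151.

\end{thebibliography}

\newpage
\section*{Supplementary material}

One lemma handles the nuisance estimates at both stages. In its proof we use the fact that $\E(|R_n|\mid\cD)=o_p(1)$ implies $R_n=o_p(1)$. This follows by bounded convergence from Markov's inequality in the form $P(|R_n|>\delta)\le\E\min\{1,\E(|R_n|\mid\cD)/\delta\}$.

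\begin{lemma}\label{lem:stage}
Under Assumptions \ref{as:bounded}--\ref{as:pd} and \ref{as:var}, for $j=1,2$,
\[
\Pn|a_j|=o_p(1),\qquad \hat{\bV}_{jn}\pto\bV_j,\qquad
\sqrt n\,\Pn(\hat{\bU}_j\hat e_j-\bJ_j)=o_p(1).
\]
\end{lemma}

\begin{proof}
Drop the index $j$. Since $\E(\Pn a^2\mid\cD)=\|a\|^2$, we have $(\Pn|a|)^2\le\Pn a^2=o_p(1)$. The second claim follows from $|\hat{\bU}^{\otimes2}-\bU^{\otimes2}|\le C^2(2|a|+a^2)$ and the law of large numbers.

For the third, write $\hat{\bU}=\bU-a\bZ$ and $\hat e=e+g$, where $g=a\bZ^\top\bbeta^*-b$. Then
\begin{equation}\label{eq:product}
\hat{\bU}\hat e-\bJ=(g\bU-ae\bZ)-ag\bZ.
\end{equation}
Given $\cD$, the variables $a$, $g$ and $\bZ$ are functions of $\bH$, so the term in parentheses has mean zero by \eqref{eq:centered}. Bounding its average by the standard deviation, and the last term by the Cauchy--Schwarz inequality, gives
\[
\E\bigl\{|\sqrt n\,\Pn(\hat{\bU}\hat e-\bJ)|\ \big|\ \cD\bigr\}
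\le C\bigl(\|g\|+\|ae\|+\sqrt n\,\|a\|\,\|g\|\bigr).
\]
As $\|g\|\le C|\bbeta^*|\,\|a\|+\|b\|$, the first and third terms are $o_p(1)$ by Assumptions \ref{as:a}--\ref{as:ab}. So is the second, because
\[
\|ae\|^2=\int a^2v\,dP_0\le\sqrt n\,\|a\|^2+\int a^2v\,I(v>\sqrt n)\,dP_0 .
\]
The last integral is eventually zero under Assumption \ref{as:var}(i), and it is at most $\E\{vI(v>\sqrt n)\}\to0$ under Assumption \ref{as:var}(ii).
\end{proof}

\section{Proof of Theorem 1}

The vectors $\bJ_1$ and $\bJ_2$ are centered and $\E|\bJ_j|^2\le C^2\E(v_j)<\infty$, so the central limit theorem applies to them jointly.

\begin{proof}[Proof of Theorem 1, part (a)]
By \eqref{eq:lin2} and Lemma \ref{lem:stage},
\begin{equation}\label{eq:exp2}
\sqrt n(\hat{\bbeta}_{2n}-\bbeta_2^*)=\bV_2^{-1}\sqrt n\,\Pn\bJ_2+o_p(1),
\end{equation}
which has the stated limit. Assumption \ref{as:ties} has not been used.
\end{proof}

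\begin{proof}[Proof of Theorem 1, part (b)]
It remains to find the limit of $\hat{\bK}_n$. Replacing $\hat{\bU}_1$ by $\bU_1$ changes $\hat{\bK}_n$ by at most $C^2\Pn|a_1|=o_p(1)$, since $|\hat D-A_2|\le1$. The law of large numbers therefore gives
\begin{equation}\label{eq:K}
\hat{\bK}_n=\bK+\Pn\{(\hat D-D)\bU_1\bS^\top\}+o_p(1).
\end{equation}
Fix $\delta>0$. By \eqref{eq:exp2}, with probability tending to one every subject has $|\hat B-B|\le C|\hat{\bbeta}_{2n}-\bbeta_2^*|\le\delta$. On that event, \eqref{eq:secant} shows that $|\hat D-D|\le I(|B|\le\delta)$. Now $\Pn I(0<|B|\le\delta)\pto P(0<|B|\le\delta)$, and this probability tends to zero with $\delta$. Hence
\begin{equation}\label{eq:slope}
\Pn\{|\hat D-D|\,I(B\ne0)\}=o_p(1).
\end{equation}
Under Assumption \ref{as:ties} the indicator equals one almost surely. Since $|\bU_1\bS^\top|\le C^2$, it follows from \eqref{eq:K} that $\hat{\bK}_n\pto\bK$. Substituting this, \eqref{eq:exp2} and Lemma \ref{lem:stage} into \eqref{eq:lin1} yields
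\[
\sqrt n(\hat{\bbeta}_{1n}-\bbeta_1^*)=\bV_1^{-1}\sqrt n\,\Pn(\bJ_1+\bK\bV_2^{-1}\bJ_2)+o_p(1),
\]
which has the stated limit.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Equations \eqref{eq:exp2}--\eqref{eq:slope} hold without Assumption \ref{as:ties}. Put $\bt_n=\sqrt n(\hat{\bbeta}_{2n}-\bbeta_2^*)=O_p(1)$. If $B=0$, then $D=0$ and, by \eqref{eq:secant}, $\hat D\,\bS^\top\bt_n=(\bS^\top\bt_n)_+$. Thus \eqref{eq:K} and \eqref{eq:slope} give
\[
\hat{\bK}_n\bt_n=\bK\bt_n+\bL_n(\bt_n)+o_p(1),\qquad
\bL_n(\bt)=\Pn\{\bU_1I(B=0)(\bS^\top\bt)_+\}.
\]
Both $\bL_n$ and $\bL$ are Lipschitz with constant $C^2$. The law of large numbers, applied on finite nets, therefore shows that $\bL_n\pto\bL$ uniformly on every ball. Hence $\bL_n(\bt_n)=\bL(\bt_n)+o_p(1)$. The limit now follows from \eqref{eq:lin1}, Lemma \ref{lem:stage}, \eqref{eq:exp2} and the continuous mapping theorem. Finally, if $\E(A_1-\mu_{1A}\mid\bW,\bS)=0$, then $\E(\bU_1\mid\bS)=\bm{0}$, and so $\bL\equiv\bm{0}$.
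\end{proof}

\section{Additional remarks on the statement of Theorem 1}\label{sec:examples}

This section is not used in the proofs. It explains the two differences between Theorem \ref{thm:main} and the statement as originally printed.

\subsection{The centering in $\bJ_1$}

Add a constant $m$ to $Y$, $\hat\mu_{1Y}$ and $\hat\mu_{2Y}$. The estimators, their targets, the assumptions, $\bV_1$, $\bV_2$, $\bJ_2$ and $\bK$ are all unchanged. If $\bJ_1$ were defined with $\tilde Y-\mu_{1A}$, it would change by $m\bU_1$, and $\bQ_1$ would equal $m^2\bV_1+O(m)$ as $m\to\infty$. That formula therefore cannot give the limiting variance for every $m$.

\subsection{The need for a variance condition}

Let $X_1$ be uniform on $(0,1)$, let $A_1$ and $A_2$ be Bernoulli$(1/2)$, and let $\xi$ be standard normal, all independent. Take $X_2=0$, $S=W=1$ and
\[
Y=A_2+X_1^{-2/5}\xi .
\]
Then $\E(Y^2)<\infty$, $\Delta_2=\beta_2^*=1$, $\Delta_1=0$ and $e_2=X_1^{-2/5}\xi$. Let every nuisance estimate be exact, except that $a_2=n^{1/5}I(X_1\le1/n)$. Since $\|a_2\|^2=n^{-3/5}$ and $\hat U_2$ never vanishes, Assumptions \ref{as:bounded}--\ref{as:ties} hold. Both $Q_1$ and $Q_2$ are finite.

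The proof of Lemma \ref{lem:stage} used Assumption \ref{as:var} only for the term $ae\bZ$ in \eqref{eq:product}. Consequently \eqref{eq:lin2} becomes
\[
\{1/4+o_p(1)\}\sqrt n(\hat\beta_{2n}-1)=O_p(1)-\sqrt n\,\Pn(a_2e_2).
\]
Given the $X_{1i}$, the last term is centered normal with variance $n^{-3/5}\sum_iX_{1i}^{-4/5}I(X_{1i}\le1/n)$. This is at least $n^{1/5}$ whenever some $X_{1i}\le1/n$, an event whose probability tends to $1-\exp(-1)$. Hence $\sqrt n(\hat\beta_{2n}-1)$ is not bounded in probability, and part (a) fails.

\end{document}
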